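# Regulating Fully Actuated Linear-Threshold Networks from Saturated Data: Tight Bounds on the Number of Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** The data-driven controllers of Wang, Duong-Tran and Cortés for linear-threshold networks delete, at each node, every sample at which that node is saturated. We ask whether saturated samples alone can support a design, and how many are needed. We consider noise-free data from networks with $n$ nodes, $m\ge n$ inputs, bounded weights and a well-conditioned input matrix. The data are informative if one controller with error integration globally regulates every network consistent with the data and with a known bound on the row norms. Under isotropic log-concave sampling that turns each node on and off with constant probability, $O((n+m)\sqrt n)$ samples are informative with high probability, even if all are saturated. For $m=n$ the exponent $3/2$ is optimal. After a small random perturbation of the input matrix, any open-loop experiment with $o(n^{3/2})$ samples, of which at most $n/\log n$ per node are unsaturated, remains consistent, with high probability, with a network that no controller can regulate. If only on/off patterns are recorded, adaptive experiments reduce the optimal order from $n^{3/2}$ to $n\log n$.

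## I. Introduction

A node of a linear-threshold network reveals its total input only when that input lies strictly between two thresholds. Otherwise the node is saturated and reveals one bit. The design of Wang, Duong-Tran and Cortés [1] removes the saturated observations and assumes that the remaining ones span the state-input space at every node. This assumption can be expensive. The ratio of the linear range to the state range is $1-\alpha$, where $\alpha$ is the decay factor, and it tends to zero with the sampling period. In the rodent model of [1] it is $0.027$. This paper determines what the deleted samples are worth for control.

*Literature review.* We use the notion of data informativity [2], which asks for one controller that works for all systems explaining the data. For controllable linear systems, $n+m$ noise-free samples suffice [3]. Li and Yang [4] design stabilizing gains from quantized states when the quantization error is small enough. Annabi et al. [5] use saturation to create known regressors for an unknown output matrix, and identification from binary sensors is studied in [6]. Gokhale et al. [7] design low-gain integral controllers for known, contracting firing-rate networks whose activation slopes are bounded away from zero. Our stability proof follows the absolute-stability approach to integral control, as in [8]. To our knowledge, none of this work gives the number of saturated or binary samples needed for informativity.

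Estimation of a single vector is well understood. Rejecting and retaining saturated measurements are compared in [9]. With $T$ signs of linear measurements in dimension $d$, the directional error is of order $d/T$. The lower bound follows by counting sign patterns [10], and Balcan and Long [11] prove the upper bound for centered log-concave distributions. Adaptive measurements give exponential decay [11], [12]. Section V adapts the localization idea of [11] to off-center distributions and to $n$ nodes that share each experiment. These estimation bounds do not show what accuracy control requires. That is the subject of Section VI.

*Statement of Contributions.* We first show that a controller with error integration needs only the directions of the rows of the weight matrix. For fully actuated, well-conditioned networks, accuracy of order $n^{-1/2}$ gives global regulation, uniformly in $\alpha$. On/off patterns attain this accuracy after $O((n+m)\sqrt n)$ isotropic log-concave samples, provided each node is on and off with constant probability. For $m=n$, they attain it after $O(n\log n)$ adaptive samples.

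Our main result is that both orders are optimal for $m=n$, over all experiments of the respective type. The proof uses a geometric lemma: if the rows of a matrix range over bounded convex sets of volume at least $(C/n)^n$, then some choice of rows is singular. The lower bounds hold for small random perturbations of any well-conditioned network, when the only prior knowledge is a bound on the row norms.

For uniform sampling of balanced networks with $m=n$, we conclude that informativity requires order $n\min\{\sqrt n,(1-\alpha)^{-1}\}$ samples. The assumption of [1] requires order $n(1-\alpha)^{-1}$. Finally, under Gaussian sampling, $O(n+m)$ samples already give a controller that works for the true network with high probability. Informativity can thus cost a factor $\sqrt n$ more than likely success.

*Notation.* We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\sigma_n$ for the $n$th singular value. For $h\ne0$, let $\bar h=h/|h|$. For a matrix $H$, $\bar H$ is obtained by normalizing every row. The map $[\cdot]_0^s$ clips each entry to $[0,s]$, and $v[i]$ is the $i$th entry of $v$. The positive constants $c,C$ may change from line to line. They depend only on the parameters $\kappa,\beta,\tau$ introduced below, and never on $n,m,\alpha,s$ or the sampling variance.

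## II. Problem Formulation

Consider the network

$$x(t+1)=\alpha x(t)+[Wx(t)+Bu(t)]_0^s, \tag{1}$$

where $\alpha\in(0,1)$ and $s>0$ are known, and $W\in\mathbb R^{n\times n}$ and $B\in\mathbb R^{n\times m}$ are unknown. The box $\mathcal X=[0,x_{\max}]^n$, with $x_{\max}=s/(1-\alpha)$, is invariant. Let $d=n+m$ and $H=[W\ B]$, with rows $h_i=(w_i,b_i)$. We use the controller with error integration from [1],

$$u=K_1(x-r)+K_2\xi,\qquad \xi(t+1)=\xi(t)+x(t)-r. \tag{2}$$

The gains $K_1,K_2$ *regulate* $H$ if, for every $r$ in the interior of $\mathcal X$, the closed loop has a globally asymptotically stable equilibrium with $x=r$.

An experiment selects pairs $p_k=(x_k,u_k)$, $k=1,\dots,T$, and observes the successor states, or equivalently $z_k=[Hp_k]_0^s$. As in [1], the samples need not lie on one trajectory. The experiment is *open-loop* if the pairs are chosen in advance, and *adaptive* if they may depend on earlier observations. Both types may be randomized.

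Node $i$ is *active* at sample $k$ if $z_k[i]>0$. Its unsaturated samples are

$$U_i=\{k:0<z_k[i]<s\}.$$

The richness condition [1, Assumption 1] states that $\{p_k\}_{k\in U_i}$ spans $\mathbb R^d$ for every $i$.

The only prior knowledge is a bound $|h_i|\le\kappa$, with $\kappa\ge1$. The rows consistent with the full data, and with the activity patterns alone, form the convex sets

$$\begin{aligned}
\Sigma_i&=\{h:|h|\le\kappa,\ [h^\top p_k]_0^s=z_k[i]\text{ for all }k\},\\
\Sigma_i^{\rm a}&=\{h:|h|\le\kappa,\ h^\top p_k>0\Leftrightarrow z_k[i]>0\text{ for all }k\}.
\end{aligned}$$

Let $\Sigma=\prod_i\Sigma_i$ and $\Sigma^{\rm a}=\prod_i\Sigma_i^{\rm a}$, so that $\Sigma\subseteq\Sigma^{\rm a}$. The data are *informative* if one pair of gains regulates all of $\Sigma$. The activity patterns are informative if one pair regulates all of $\Sigma^{\rm a}$.

**Problem 1.** Determine how many samples are needed for informativity when few or none of them are unsaturated.

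We answer this for true networks in the class

$$\mathcal N_\kappa=\{H:\|H\|\le\kappa,\ \sigma_n(B)\ge1/\kappa\}.$$

Membership in $\mathcal N_\kappa$ is not imposed on the other consistent networks. For $H\in\mathcal N_\kappa$ we have $1/\kappa\le|b_i|\le|h_i|\le\kappa$, and hence $\|\bar H\|\le\kappa^2$. The input block of $\bar H$ has $n$th singular value at least $\kappa^{-2}$.

## III. Obstructions to Regulation

The first result explains why we consider fully actuated networks. It is also the obstruction behind our lower bounds.

**Lemma III.1** *(Rank-deficient input matrices):* Suppose $\operatorname{rank}B<n$. Then there is a hyperplane such that no controller, of any form, asymptotically stabilizes an interior reference lying outside it.

*Proof.* Take $y\ne0$ with $y^\top B=0$, and let $q=W^\top y-(1-\alpha)y$. If a trajectory stays sufficiently close to an interior $r$, then $x(t+1)-\alpha x(t)\in(0,s)^n$ for all $t$. No node is then saturated, so for any inputs

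$$y^\top(x(t+1)-x(t))=q^\top x(t).$$

If $q\neq0$, convergence to $r$ forces $q^\top r=0$. If $q=0$, then $y^\top x(t)$ is constant, and convergence fails whenever $y^\top x(0)\ne y^\top r$. ∎

We call a set of networks *degenerate* if it contains one with $\operatorname{rank}B<n$. Data with a degenerate consistent set are not informative.

**Remark III.2** *(Static feedback does not suffice):* Suppose $U_i=\emptyset$ and $|h_i|<\kappa$. Then $\lambda h_i\in\Sigma_i$ for all $\lambda>1$ close to $1$. A static law applies a fixed input $u_r$ at $x=r$, and an interior equilibrium requires $h_i^\top(r,u_r)=(1-\alpha)r[i]>0$. This cannot hold for both $h_i$ and $\lambda h_i$. In particular, the feed-forward controller of [1] cannot work for all of $\Sigma$. □

## IV. Control with Error Integration from Row Directions

Saturated samples leave the length of each row undetermined. We therefore give a design that tolerates an unknown positive gain at every node.

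**Theorem IV.1** *(Global regulation with unknown node gains):* Let $\hat H=[\hat W\ \hat B]$, let $R$ be a right inverse of $\hat B$, and let $\gamma>0$. The gains

$$K_1=-R(\hat W+\gamma I),\qquad K_2=-\gamma(1-\alpha)R \tag{3}$$

regulate every network $\Lambda(\hat H+\Delta)$ such that $\Lambda$ is diagonal with diagonal entries in $(0,1/\gamma]$ and

$$\|\Delta\|\big(1+\|R\|(\|\hat W\|+\gamma)\big)\le\gamma/3. \tag{4}$$

*Proof.* Fix an interior $r$ and set $a=1-\alpha$. Define

$$\epsilon=x-r,\qquad v=(\hat H+\Delta)\begin{bmatrix}x\\u\end{bmatrix},\qquad \psi=[\Lambda v]_0^s-ar.$$

With a superscript $+$ denoting the next time step, $\epsilon^+=\alpha\epsilon+\psi$.

Let $\Delta_B$ be the input block of $\Delta$. Then $\partial v/\partial\xi=-\gamma a(I+\Delta_BR)$, and $\|\Delta_BR\|\le1/3$ by (4). Hence $(x,\xi)\mapsto(\epsilon,v)$ is an affine bijection.

The $i$th entry of $\psi$ is a nondecreasing, $1/\gamma$-Lipschitz function of $v[i]$. It changes sign at its unique zero $v^\star[i]$. Thus $\psi=\nabla\Psi(v)$ for a convex, radially unbounded function $\Psi\ge0$ that vanishes only at $v^\star$.

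Let $\zeta=\epsilon^+-\epsilon=\psi-a\epsilon$. From (2) and (3),

$$u^+-u=K_1\zeta+K_2\epsilon=-R(\hat W\zeta+\gamma\psi).$$

Consequently,

$$v^+-v=-\gamma\psi+e,\qquad e=\Delta\begin{bmatrix}\zeta\\u^+-u\end{bmatrix}.$$

By (4), $|e|\le\frac\gamma3(|\psi|+a|\epsilon|)$. Since $\nabla\Psi$ is $1/\gamma$-Lipschitz,

$$\Psi(v^+)-\Psi(v)\le\psi^\top(v^+-v)+\frac{|v^+-v|^2}{2\gamma}=\frac{|e|^2-\gamma^2|\psi|^2}{2\gamma}.$$

Convexity of the squared norm gives $|\epsilon^+|^2\le\alpha|\epsilon|^2+|\psi|^2/a$, that is,

$$a(|\epsilon^+|^2-|\epsilon|^2)\le|\psi|^2-a^2|\epsilon|^2.$$

The Lur'e–Postnikov function $V=\frac2\gamma\Psi(v)+\frac a2|\epsilon|^2$ therefore satisfies

$$V^+-V\le\Big(\frac29-\frac12\Big)\big(|\psi|^2+a^2|\epsilon|^2\big).$$

So $V$ is radially unbounded, vanishes only at the equilibrium $(\epsilon,v)=(0,v^\star)$, and decreases strictly elsewhere. ∎

**Corollary IV.2** *(Directional accuracy suffices):* Let $H\in\mathcal N_\kappa$ and $\delta_\kappa=1/(42\kappa^5)$. Suppose that, for every $i$, each $h\in\Sigma_i$ is nonzero and satisfies

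$$|\bar h-\bar h_i|\le\delta_\kappa/\sqrt n. \tag{5}$$

Let $\hat H$ be the row normalization of any element of $\Sigma$. Then (3), with $R=\hat B^\dagger$ and $\gamma=1/\kappa$, regulates all of $\Sigma$. The same statement holds for $\Sigma^{\rm a}$.

*Proof.* We bound operator norms of differences by Frobenius norms. This gives $\|\hat H-\bar H\|\le\delta_\kappa$, so $\|R\|\le2\kappa^2$ and $\|\hat W\|+\gamma\le3\kappa^2$. Every consistent network equals $\Lambda(\hat H+\Delta)$, where $\Lambda$ contains its row norms and $\|\Delta\|\le2\delta_\kappa$. The left side of (4) is at most $14\kappa^4\delta_\kappa=\gamma/3$. ∎

An element of $\Sigma$ is found by solving one convex feasibility problem per node.

## V. Informative Experiments

We now show how to obtain (5). For $h,h'\in\mathbb R^d$, let $D(h,h')$ be the set of $p$ for which exactly one of $h^\top p$ and $h'^\top p$ is positive.

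We use the $\varepsilon$-net theorem [13]. For a class of sets of VC dimension at most $d$, it states that $C_\theta d$ independent samples meet every member of probability at least $\theta$, except with probability $e^{-d}$. Here $C_\theta$ depends only on $\theta$.

**Lemma V.1** *(Elimination of wrong directions):* Let $p_1,\dots,p_T$ be independent copies of $p\in\mathbb R^d$. Let $h\neq0$, $\rho,\theta\in(0,1]$ and $E\subseteq\mathbb R^d$. Suppose that $\mathbb P(h^\top p>0)\ge\theta$ and

$$\mathbb P(p\in D(h,h')\mid p\in E)\ge\theta\quad\text{whenever }|\bar h'-\bar h|=\rho.$$

If $T\,\mathbb P(p\in E)\ge C'_\theta d$, for a suitable $C'_\theta$, then the following holds with probability at least $1-3e^{-d}$. Every $h'$ with the same activity pattern as $h$ is nonzero and satisfies $|\bar h'-\bar h|<\rho$.

*Proof.* By Chernoff's bound, at least $C_\theta d$ samples lie in $E$, except with probability $e^{-d}$. For fixed $h$, the sets $D(h,h')$ have VC dimension at most $d$. Apply the $\varepsilon$-net theorem to the law of $p$ conditioned on $E$. Except with probability $e^{-d}$, every $h'$ with $|\bar h'-\bar h|=\rho$ then disagrees with $h$ on some sample. Also, some sample has $h^\top p_k>0$, except with probability $(1-\theta)^T\le e^{-d}$.

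On these events, the vectors with the same pattern as $h$ form a convex set that excludes $0$. The continuous function $|\bar h'-\bar h|$ on this set vanishes at $h$ and omits the value $\rho$. It is therefore smaller than $\rho$ throughout. ∎

### A. Random sampling

**Assumption 1** *(Sampling):* The $p_k$ are independent copies of a log-concave vector $p$ with arbitrary mean and covariance $\sigma^2I_d$. For some $\beta\in(0,1/2]$, every node satisfies $\beta\le\mathbb P(h_i^\top p>0)\le1-\beta$.

The distributional requirement includes Gaussian vectors and uniform vectors on cubes. The assumption involves neither $s$ nor $\alpha$.

**Lemma V.2** *(Accuracy of one row):* Let $d\ge2$, let $h\neq0$ be a row satisfying Assumption 1, and set $\ell=h^\top p/(\sigma|h|)$. For $\rho\in(0,1]$, we have $\mathbb P(0<\ell<\rho)\ge c\rho$. If $T\ge Cd/\rho$, the conclusion of Lemma V.1 holds.

*Proof.* Marginals of log-concave laws are log-concave, and a log-concave density on $\mathbb R$ with unit variance is bounded by $1$ [14].

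Fix a unit vector $e\perp h$ and let $Y=(\ell,e^\top p/\sigma)$. This vector has identity covariance and a log-concave density $f$. The set

$$A=\{y:|y-\mathbb EY|\le M,\ f(y)\ge\eta\}$$

is convex, and its complement has probability at most $2/M^2+\pi M^2\eta$. Choose $M$ and $\eta$, depending only on $\beta$, to make this at most $\beta/2$.

The parts of $A$ on the two sides of the line $y[1]=0$ each have probability at least $\beta/2$. By the density bound, each has width at least $\beta/2$ in every direction. A planar convex set contains an open disc whose radius is one third of its minimal width [15]. So each part contains a disc of radius $\beta/6$, and by convexity $A$ contains such a disc centered on the line. Hence $f\ge\eta$ on a square $[-t,t]\times J$, where $t=\beta/10$ and $J$ is an interval of length $2t$. This gives $\mathbb P(0<\ell<\rho)\ge2\eta t^2\rho$.

Now let $|\bar h'-\bar h|=\rho$, and choose $e$ so that $\bar h'=\bar h\cos\phi+e\sin\phi$, with $0<\phi\le\pi/3$. Then $h'^\top p>0$ exactly when $Y[1]>g(Y[2])$, for an affine function $g$ whose slope has magnitude $\tan\phi\ge\rho$. Thus $|g|\ge\rho t/2$ on a subset of $J$ of length at least $t$. Over each point of this subset, $h$ and $h'$ disagree on one of the intervals $0<y[1]<\rho t/2$ and $-\rho t/2<y[1]<0$. With $E=\{|\ell|\le\rho\}$, we obtain

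$$\mathbb P(p\in D(h,h')\cap E)\ge\eta t^2\rho/2,\qquad c\rho\le\mathbb P(p\in E)\le2\rho.$$

Lemma V.1 applies with $\theta$ depending only on $\beta$. ∎

**Theorem V.3** *(Informativity under random sampling):* Let $H\in\mathcal N_\kappa$ and let Assumption 1 hold. Each of the following holds with probability at least $1-3ne^{-d}$.

1. If $T\ge Cd\sqrt n$, the activity patterns are informative.
2. If $T\ge Cd\min\{\sqrt n,\,1+\sigma/s\}$, the data are informative.

*Proof.* For the first claim, apply Lemma V.2 to each row with $\rho=\delta_\kappa/\sqrt n$, and then apply Corollary IV.2.

For the second, it remains to treat $T\ge Cd(1+\sigma/s)$. By Lemma V.2, a sample is unsaturated at node $i$ with probability at least $c\min\{1,s/(\kappa\sigma)\}$. Chernoff's bound gives $|U_i|\ge d$ for all $i$, except with probability $ne^{-d}$. Any $d$ samples are linearly independent almost surely. So $\Sigma=\{H\}$, and Corollary IV.2 applies. ∎

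### B. Adaptive sampling

A sample tells us most about a node when it places that node near its threshold. The next experiment does this for about half of the nodes at a time.

**Theorem V.4** *(Informativity under adaptive sampling):* Let $m=n\ge2$. There is a randomized adaptive experiment with the following properties. It uses only activity patterns, states in $\mathcal X$, and at most $Cn\log n$ samples. For every $H\in\mathcal N_\kappa$, its activity patterns are informative with probability at least $1-Cn(\log n)e^{-n}$.

*Proof.* *Step 1: the input matrix.* Use $x=0$ throughout this step. Say that accuracy $\delta$ holds if, for each $i$, every vector $b$ with the same activity pattern as $b_i$ is nonzero and satisfies $|\bar b-\bar b_i|\le\delta$. By Lemma V.2 in $\mathbb R^n$, $Cn$ standard Gaussian inputs give accuracy $\delta_0=1/(60\kappa^2)$. We show that $Cn$ further samples improve any accuracy $\delta\le\delta_0$ to $\delta/2$.

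Choose a matrix with singular values in $[1/\kappa,\kappa]$ that reproduces the patterns seen so far. One exists, since $B$ qualifies. Let $\hat B$ be its row normalization. Then

$$\|\hat B\|\le\kappa^2,\qquad\|\hat B^{-1}\|\le\kappa^2,\qquad|\hat b_i-\bar b_i|\le\delta.$$

Set $\lambda=\delta/\delta_0\le1$. Apply inputs $u=\hat B^{-1}\omega$, where the entries of $\omega$ are independent, each drawn from $N(0,1)$ or $N(0,\lambda^2)$ with equal probability.

Fix $i$ and a unit vector $b$ with $|b-\bar b_i|=\delta/2$. Both $\hat B^{-\top}\bar b_i$ and $\hat B^{-\top}b$ are within $\frac32\kappa^2\delta$ of the basis vector $e_i$. We can thus write

$$\hat B^{-\top}\bar b_i=a(e_i+q),\qquad \hat B^{-\top}b=a'(e_i+q'),$$

with $a,a'\in[\frac12,\frac32]$, $q[i]=q'[i]=0$ and $|q|,|q'|\le3\kappa^2\delta$. The inequality $|\bar y-\bar y'|\le2|y-y'|/|y|$, applied to $y=\bar b_i/a$ and $y'=b/a'$, gives $|q-q'|\ge\delta/(6\kappa^2)$.

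The variable $S=(q-q')^\top\omega$ satisfies $\mathbb ES^2\ge\frac12|q-q'|^2$ and $\mathbb ES^4\le3|q-q'|^4$. By the Paley–Zygmund inequality, $|S|\ge\delta/(12\kappa^2)$ with probability at least $1/48$. By Chebyshev's inequality, each of $|q^\top\omega|$ and $|q'^\top\omega|$ exceeds $\lambda$ with probability at most $1/400$. So, with probability at least $1/100$, the numbers $q^\top\omega$ and $q'^\top\omega$ lie in $[-\lambda,\lambda]$ and differ by at least $\lambda/(720\kappa^4)$.

These two numbers are independent of $\omega[i]$, whose density on $[-\lambda,\lambda]$ is at least $1/(10\lambda)$. The rows $b_i$ and $b$ disagree whenever $-\omega[i]$ lies strictly between the two numbers. Their disagreement probability is therefore at least $c$. Also $\mathbb P(b_i^\top u>0)=1/2$. Lemma V.1 with $E=\mathbb R^n$ yields accuracy $\delta/2$, except with probability $3ne^{-n}$.

Stop at the first accuracy $\delta_1\le\delta_\kappa/(13\kappa^4n^{3/2})$. This takes at most $C\log n$ rounds. Choose $\hat B$ once more as above.

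*Step 2: the recurrent matrix.* For each $j$, use samples

$$x=x_{\max}e_j,\qquad u=-x_{\max}\hat B^{-1}\vartheta,\qquad\vartheta\in[-2\kappa^2,2\kappa^2]^n.$$

Any row $h=(w,b)$ consistent with Step 1 at node $i$ has $|\bar b-\hat b_i|\le2\delta_1$. Hence

$$\left|\frac{h^\top p}{x_{\max}|b|}-\Big(\frac{w[j]}{|b|}-\vartheta[i]\Big)\right|\le\eta:=4\kappa^4\sqrt n\,\delta_1<1.$$

The true rows satisfy $|w_i[j]|/|b_i|\le\kappa^2$. So all nodes are active at $\vartheta=-2\kappa^2\mathbf1$ and none is active at $\vartheta=2\kappa^2\mathbf1$.

Take these two samples and then bisect all coordinates of $\vartheta$ in parallel. After $C\log n$ samples, each node has been observed active at one level and inactive at another level at most $\eta$ higher. This confines $w[j]/|b|$ to an interval of length $3\eta$ for all consistent rows.

After all $j$ have been treated, every $h=(w,b)\in\Sigma^{\rm a}_i$ satisfies

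$$\left|\frac h{|b|}-\frac{h_i}{|b_i|}\right|\le3\eta\sqrt n+\delta_1\le\frac{\delta_\kappa}{\sqrt n}.$$

Both vectors have norm at least $1$, so normalizing them does not increase their distance. Thus (5) holds, and Corollary IV.2 applies. ∎

Theorem V.4 counts samples only. We make no claim about the cost of computing $\hat B$.

## VI. Necessary Number of Samples

Corollary IV.2 bounds an operator norm by a Frobenius norm, which might seem to waste a factor $\sqrt n$. We show that no experiment with mostly saturated samples, and no controller, avoids this factor. Throughout this section, $m=n$.

### A. Large sets of rows contain a singular matrix

Call a convex subset of $\{b\in\mathbb R^n:|b|\le\kappa\}$ *large* if it has dimension $f\ge n/2$ and $f$-dimensional volume at least $(140\kappa/n)^f$.

**Lemma VI.1** *(Singular selection):* If $K_1,\dots,K_n$ are large, there is a singular matrix whose $i$th row lies in the relative interior of $K_i$ for every $i$.

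*Proof.* We look for a common null vector. Let $F_i$ be the linear subspace parallel to $K_i$, with dimension $f=f_i$. The Blaschke–Santaló inequality [16] provides a relative interior point $c_i$ of $K_i$ whose polar set

$$K_i^\circ=\{y\in F_i:y^\top(b-c_i)\le1\text{ for all }b\in K_i\}$$

has the following property. The product $\operatorname{vol}_f(K_i)\operatorname{vol}_f(K_i^\circ)$ is at most the squared volume of the unit ball of $\mathbb R^f$, and hence at most $(2\pi e/f)^f$.

Let $y\sim N(0,I_n)$. Its projection on $F_i$ has density at most $(2\pi)^{-f/2}$. Therefore

$$\mathbb P\Big(\sup_{b\in K_i}y^\top(b-c_i)\le\kappa\Big)\le\frac{\kappa^f\operatorname{vol}_f(K_i^\circ)}{(2\pi)^{f/2}}\le\Big(\frac{\sqrt{2\pi}\,e\,n}{140f}\Big)^f\le10^{-n/2}\le3^{-n}.$$

The same bound holds for $-y$. The union of these $2n$ events has probability at most $2n3^{-n}\le(2/3)^n$.

Šidák's inequality [17] states that a centered Gaussian vector lies in an intersection of symmetric slabs with probability at least the product of the individual probabilities. Since $|c_i|\le\kappa$,

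$$\mathbb P\big(|c_i^\top y|\le\kappa\text{ for all }i\big)\ge0.68^n>(2/3)^n.$$

Some $y$ therefore satisfies all these slab constraints and avoids all $2n$ events. For this $y$, the function $b\mapsto y^\top b$ takes positive and negative values on each $K_i$. So $y\neq0$, and $y$ is orthogonal to a relative interior point of each $K_i$. ∎

The lemma is sharp up to the constant. The sets $\{b:\|b-e_i\|_1<1\}$ have volume $2^n/n!\ge(2/n)^n$, and they produce only strictly diagonally dominant matrices.

### B. Lower bounds

Let $\kappa\ge2$. Fix any $[W\ B_0]\in\mathcal N_{\kappa/2}$ and any $0<\tau\le1/(3\kappa)$, and set

$$B=B_0+\frac{\tau}{\sqrt n}G, \tag{6}$$

where $G$ has independent standard Gaussian entries. Since $\mathbb P(\|G\|>3\sqrt n)\le e^{-n/2}$ [18], we have $H\in\mathcal N_\kappa$ except with that probability. The experiment may depend on $W$, $B_0$ and $\tau$. Its own randomness is independent of $G$.

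**Theorem VI.2** *(Short experiments leave an unregulable network):* Under (6), for $n\ge C$, each of the following holds with probability at least $1-e^{-n/10}$.

1. Fix any open-loop experiment with $T\le cn^{3/2}$. Then $\Sigma^{\rm a}$ is degenerate. Moreover, $\Sigma$ is degenerate unless some node has more than $n/\log n$ unsaturated samples.
2. Let the samples be independent copies of a log-concave vector $(x,u)$ with covariance $\sigma^2I$ and with $x$ independent of $u$. Suppose $|w_i|\ge1/\kappa$ for all $i$. If $T\le cn\min\{\sqrt n,\,1+\sigma/s\}$, then $\Sigma$ is degenerate.
3. Fix any adaptive experiment with $T\le\frac12n\log_2n-Cn$. Then $\Sigma$ is degenerate unless some node has an unsaturated sample. If the experiment uses only activity patterns, then $\Sigma^{\rm a}$ is degenerate.

*Proof.* Let $K_i=\{b:(w_i,b)\in\Sigma_i\}$, with $\Sigma_i^{\rm a}$ in place of $\Sigma_i$ for the claims about activity patterns. Let $\mathcal E_i$ be the event that $b_i\in K_i$ and $K_i$ is not large. When $H\in\mathcal N_\kappa$, every $b_i$ lies in $K_i$. If in addition no $\mathcal E_i$ occurs, Lemma VI.1 gives degeneracy. It therefore suffices to bound the probabilities of the events $\mathcal E_i$. Put $A=140\kappa/\tau$.

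*A bound for fixed sample points.* Fix $p_1,\dots,p_T$ with $T\le cn^{3/2}$, a node $i$, and a set $U\subseteq\{1,\dots,T\}$ with $|U|\le n/2$. Condition on the values $h_i^\top p_k$, $k\in U$. These values determine whether $U\subseteq U_i$. They leave $b_i$ Gaussian on an affine subspace $F$ of dimension $f\ge n/2$, with density at most $(\sqrt n/\tau)^f$.

On the event $U_i=U$, the set $K_i$ lies in $F$. It is determined by the conditioned values and the activity pattern of node $i$. As $b$ ranges over $F$, the patterns form a class of VC dimension at most $f$ [19]. With $T'=\max\{T,n\}$, Sauer's lemma bounds their number by

$$(eT'/f)^f\le(2eT'/n)^f.$$

A candidate for $K_i$ that is not large has $f$-dimensional volume below $(140\kappa/n)^f$. It therefore contains $b_i$ with conditional probability at most $(A/\sqrt n)^f$.

Take $c$ small and $n$ large enough that $2eAT'/n^{3/2}\le e^{-6}$. Summing over the candidates and averaging gives

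$$\mathbb P(\mathcal E_i,\ U_i=U)\le\mathbb P(U\subseteq U_i)\Big(\frac{2eAT'}{n^{3/2}}\Big)^f\le e^{-3n}\,\mathbb P(U\subseteq U_i). \tag{7}$$

For random sample points, we apply (7) conditionally on the points.

*Claim 1.* There are at most $(T+1)^{n/\log n}\le e^{2n}$ sets $U$ with $|U|\le n/\log n$. By (7),

$$\mathbb P(\mathcal E_i,\ |U_i|\le n/\log n)\le e^{-n}.$$

For $\Sigma^{\rm a}$, the set $K_i$ is determined by the pattern alone. The same count with $F=\mathbb R^n$ gives $\mathbb P(\mathcal E_i)\le e^{-6n}$.

*Claim 2.* The variable $w_i^\top x$ has density at most $\kappa/\sigma$ and is independent of $u$. For every value of $b_i$, a sample is thus unsaturated at node $i$ with probability at most

$$\nu=\min\{1,\kappa s/\sigma\}\le\frac{2\kappa}{1+\sigma/s}.$$

For small $c$ we have $\nu T\le n/10$, so $\mathbb E\,2^{|U_i|}\le(1+\nu)^T\le e^{n/10}$. Markov's inequality gives $\mathbb P(|U_i|>n/2)\le e^{-n/5}$. Since $\sum_U\mathbb P(U\subseteq U_i)=\mathbb E\,2^{|U_i|}$, summing (7) yields

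$$\mathbb P(\mathcal E_i)\le e^{-n/5}+e^{-3n+n/10}.$$

*Claim 3.* Condition on the other rows and on the randomness of the experiment. Suppose that $U_i=\emptyset$, or that only activity patterns are used and we consider $\Sigma^{\rm a}$. By induction on $k$, the $T$ activity bits of node $i$ determine all the sample points, and hence $K_i$. There are thus at most $2^T$ candidates for $K_i$. Each one that is not large contains $b_i$ with probability at most $(A/\sqrt n)^n$. Their total probability is at most $2^T(A/\sqrt n)^n$, which is at most $e^{-n}$ when

$$T\le\tfrac12n\log_2n-n\log_2(eA).$$

In each case, a union bound over the nodes and the event $H\notin\mathcal N_\kappa$ completes the proof. ∎

**Remark VI.3** *(Knowing that $B$ is invertible does not help):* Whenever the proof gives degeneracy, it also gives two consistent invertible input matrices that no common controller (2) regulates.

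Indeed, the determinant is affine in each row and vanishes at a relative interior point of $\prod_iK_i$. If it did not take both signs on this product, varying one row at a time would show that it vanishes identically. This contradicts $\det B\ne0$.

Near an interior equilibrium the closed loop is affine. For an input matrix $\tilde B$, its characteristic polynomial takes the value $\det(-\tilde BK_2)$ at $1$. Stability requires this value to be positive, which cannot hold for both signs of $\det\tilde B$. We do not claim lower bounds under stronger priors, such as operator-norm bounds on all consistent networks. □

## VII. Case Studies: Uniform and Gaussian Sampling

### A. Uniform sampling

The rodent experiment in [1] draws states and inputs independently and uniformly from boxes. For balanced networks and centered inputs, our bounds for this type of sampling match at every decay factor.

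**Corollary VII.1** *(Sample complexity under uniform sampling):* Let $m=n$. Let $x$ be uniform on $\mathcal X$, and let $u$ be independent and uniform on $[-x_{\max}/2,x_{\max}/2]^n$. Let $H$ follow (6), with $W\mathbf1=0$ and $|w_i|\ge1/\kappa$ for all $i$. Set

$$T_\star=n\min\Big\{\sqrt n,\ \frac1{1-\alpha}\Big\}.$$

As $n\to\infty$, uniformly in $\alpha$ and $s$, the probability that the data are informative tends to $1$ if $T\ge CT_\star$, and to $0$ if $T\le cT_\star$. The richness condition of [1] holds with probability at most $2\kappa(1-\alpha)T/n$.

*Proof.* Each $h_i^\top p$ has a density symmetric about zero, so Assumption 1 holds with $\beta=1/2$. Moreover, $\sigma/s=1/(\sqrt{12}(1-\alpha))$. The first statement follows from the second claims of Theorems V.3 and VI.2. The richness condition requires $|U_1|\ge2n$, whereas $\mathbb E|U_1|\le T\kappa s/\sigma$. Markov's inequality gives the last statement. ∎

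One example is $W=I-\mathbf1\mathbf1^\top/n$, $B_0=I$ and $\kappa=3$. If $1-\alpha=o(n^{-5/2})$ and $T=\lceil Cn^{3/2}\rceil$, then with probability tending to $1$ every sample is saturated at every node. The matrix that [1] requires to have full column rank is then zero, and yet the data are informative.

### B. Gaussian sampling

Theorem VI.2 concerns guarantees for all consistent networks. Success on the true network alone is cheaper. The next result combines the correlation estimator of [20] with the covariance-splitting argument of Zou and Vershynin [21]. Here we allow the sampled states to leave $\mathcal X$.

**Proposition VII.2** *(Success before informativity):* Let $H\in\mathcal N_\kappa$, and let Assumption 1 hold with Gaussian $p$. From $\kappa$, $\beta$, $\sigma$ and the activity patterns of $T\ge Cd$ samples, one can compute gains that regulate $H$ with probability at least $1-e^{-d}$.

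*Proof.* We may take $T$ even. Let $y_k\in\{0,1\}^n$ be the activity vector of sample $k$, and define

$$\hat H=\frac1{\sigma T}\sum_{k=1}^{T/2}(y_{2k}-y_{2k-1})(p_{2k}-p_{2k-1})^\top.$$

Write $p=\mathbb Ep+\sigma g$ and $\mu=\bar H\,\mathbb Ep/\sigma$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Then $\mathbb E\hat H=D\bar H$, where $D$ is diagonal with entries $\varphi(\mu[i])\in[\varphi_\beta,1]$ and $\varphi_\beta=\varphi(\Phi^{-1}(\beta))$.

The covariance of $\bar Hg$ has spectrum in $[\kappa^{-4},\kappa^4]$. So $\bar Hg$ has the law of $Y+\kappa^{-2}Z$, where $Y$ and $Z$ are independent centered Gaussian vectors and $Z$ is standard. Given $Y$, the entries of $y$ are independent, with means $\Phi(\kappa^2(\mu[i]+Y[i]))$. Apply Hoeffding's inequality conditionally on $Y$, and Gaussian concentration to the conditional mean. This shows that $a^\top(y-\mathbb Ey)$ is $C$-subgaussian for every unit vector $a$.

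Products of subgaussian variables are subexponential. Bernstein's inequality and a union bound over nets of the two unit spheres [18] now give

$$\|\hat H-D\bar H\|\le C\sqrt{d/T},$$

except with probability $e^{-d}$.

We have $H=\Lambda(\hat H+\Delta)$, with $\Delta=D\bar H-\hat H$ and $\Lambda[i,i]=|h_i|/D[i,i]\le\kappa/\varphi_\beta$. The matrix $D\bar H$ has norm at most $\kappa^2$, and its input block has $n$th singular value at least $\varphi_\beta\kappa^{-2}$. For $T\ge Cd$, condition (4) therefore holds with $\gamma=\varphi_\beta/\kappa$ and $R=\hat B^\dagger$. Theorem IV.1 completes the proof. ∎

Consider a Gaussian experiment with $\sigma/s\ge\sqrt n$ that satisfies the hypotheses of this proposition and of Theorem VI.2(2). For $Cn\le T\le cn^{3/2}$, both conclusions hold with high probability. The computed controller globally regulates the true network, while the same data are explained by a network that no controller regulates.

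## VIII. Conclusions and Future Work

Saturated samples alone can be informative for the global regulation of a fully actuated, well-conditioned linear-threshold network. Error integration makes this possible by absorbing the node gains that such samples leave undetermined. For $m=n$, noise-free data and a known bound on the row norms, activity patterns become informative after order $n^{3/2}$ open-loop samples under Assumption 1, or order $n\log n$ adaptive samples. Neither order can be improved by another experiment of the same type, because shorter experiments cannot exclude a singular input matrix.

Our upper bounds use independently selected states. The corresponding problem along a single trajectory remains open, as do the extensions to noisy data and to output regulation with fewer inputs than nodes.
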